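# The barcode of the Ising landscape on a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the superlevel sets of a sum of Gaussian kernels centered at the states of the Ising model on a finely subdivided graph. At low temperature, their persistent homology converges to that of an explicit filtered cell complex. For every graph, we show that all but finitely many bars have length at most two, locate the lowest nonzero homology at high energy, and find its exact rate of growth. For cubic graphs, the barcode determines the edge-isoperimetric profile.

## 1 Introduction

Let $G=(\mathcal V,\mathcal E)$ be a finite connected graph with at least one edge, allowing loops and multiple edges. Let $G_m$ be the result of cutting each edge into $m$ segments. Regard each state $\sigma$ of the Ising model on $G_m$ as a $\pm1$-valued step function in $L^2(G)$, and let $T(\sigma)$ be its number of transitions, or sign changes. Weighting the states by the Boltzmann distribution gives the kernel density estimator

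$$f(x)=\frac1Z\sum_\sigma e^{-2\beta T(\sigma)}\exp\left(-\|x-\sigma\|^2/2h^2\right),\qquad Z=\sum_\sigma e^{-2\beta T(\sigma)}.\tag{1}$$

Carlsson and Carlsson [7, Section 4.3] test their density-filtered complex on a sampled and smoothed version of (1). They use an interval, a circle, and three flares joined at a point. For the flares, the states with at most two transitions trace out the edges of a cube. We ask what such a computation should find for an arbitrary graph, and at arbitrarily high energy.

The limiting object is easy to describe. Extend $T$ to all $\pm1$-valued step functions on $G$ by charging each vertex for the number of incident half-edges that carry the minority sign. Let $X(k)\subset L^2(G)$ be the set on which $T\le k$, and let $L(a)=f^{-1}[e^{-2\beta a},\infty)$. Homology is taken over a fixed field $\mathbb F$.

**Theorem A.** *Let $0<a<a'$ be nonintegers, and set $h^2=\tau/4\beta$. If $\tau$ is small enough, then $m$ large enough, and then $\beta$ large enough, the maps*

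$$H_i(L(a))\to H_i(L(a')),\qquad H_i(X(\lfloor a\rfloor))\to H_i(X(\lfloor a'\rfloor))$$

*have the same rank for every $i$.*

To describe the barcode of $X$, let $d_v$ be the degree of $v$, and let $o$ be the number of vertices of odd degree. Let $g$ be the cycle rank of $G$, and $g_0$ that of the subgraph induced on the vertices of even degree. Set

$$c_v=\left\lfloor\frac{d_v-1}{2}\right\rfloor,\qquad c=\sum_v c_v,\qquad D=g+\max(o-1,0),$$

and write $b_i(k)=\dim\tilde H_i(X(k))$. When $o=0$, the energy $T$ takes only even values.

**Theorem B.** *The following hold, with $k$ restricted to even values if $o=0$.*

1. *Only finitely many bars have length greater than two. The number of bars of length two born at $k$ is $O(k^{g_0-1})$. In particular, for trees and cubic graphs, all but finitely many bars have length one.*
2. *We have $b_i(k)=0$ unless $k-c\le i\le k$.*
3. *For each $j$, the function $b_{k-j}(k)$ is a polynomial for large $k$ of either parity. It is $O(k^{D-2})$ for $j<c$, whereas*

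$$b_{k-c}(k)=2^{\max(o-2,0)}\prod_v\binom{2c_v}{c_v}\cdot\frac{(k/2)^{D-1}}{(D-1)!}+O(k^{D-2}).\tag{2}$$

For the flares we obtain the entire barcode. The only reduced Betti number at level $k\ge1$ is $b_{k-1}(k)=k^2+k-1$, and the case $k=2$ gives the five independent loops in the edges of a cube.

The leading term in (2) depends only on the degree sequence. The smaller Betti numbers see much more. Let $\nu_j$ be the least integer $\nu\ge0$ with $b_{k-j}(k)=O(k^{\nu-1})$.

**Theorem C.** *If $G$ is a simple cubic graph and $1\le j\le|\mathcal V|$, then the largest number of edges spanned by $j$ vertices is*

$$I_j=j+\max_{1\le i\le j}(\nu_i-i).$$

*Hence the barcode determines the girth, the bisection width and the Cheeger constant of $G$.*

The proof of Theorem B has four steps:

1. Make the cellular cochains into a module over a polynomial ring, in which the variable attached to an edge inserts two transitions.
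2. Write the differential as a sum of anticommuting operators. These supply homotopies showing that the variables annihilate long bars.
3. Cancel cells along a spanning forest to obtain the vanishing range.
4. Invert the variables, so that the complex factors over the vertices, and read off (2).

For the interval, $X(k)$ is the $k$-sphere that underlies the theorem of Hobby and Rice [9] and necklace bisection [1]. For the circle it is closely related to the truncated symmetric products of [11]. Numerical experiments for these two graphs also appear in [6]. We know of no earlier computation of the homology of $X(k)$ for a branched graph beyond the experiment in [7]. Other applications of persistence to the Ising model, such as [8], study the spin domains of individual states.

The closest results concern configuration spaces of graphs. Ramos [12] and An, Drummond-Cole and Knudsen [2, 3] obtained polynomial growth and leading terms for their Betti numbers, and we take from them the idea in step 1. The factorization over vertices follows the pattern of Khovanov and Rozansky [10]. Unlike particles in a configuration space, transitions can annihilate in pairs and split at vertices, which is what produces a filtration and a barcode.

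Section 3 proves Theorems A and B. Section 4 contains the examples, Theorem C, and a sharp Hobby–Rice theorem for graphs.

## 2 Notation and preliminaries

### 2.1 Kernel density estimation

Orient each edge of $G$ and identify it with $[0,1]$. A state on $G_m$ becomes a step function by taking the spin at the nearest vertex. Let $N$ be the number of states. We regard (1) as a function on $L^2(G)$. Its superlevel sets deformation retract, by orthogonal projection, onto those in the finite-dimensional span of the states.

We use the following fact, which is Lemma 3.1 of [7] and also follows from Jensen's inequality. Let $P_x(\sigma)$ be the share of the term $\sigma$ in $f(x)$, and put

$$z(x)=\sum_\sigma P_x(\sigma)\,\sigma.\tag{3}$$

Then the Gaussian of scale $h$ centered at $z(x)$ that equals $f$ at $x$ is everywhere at most $f$. In particular, $f\ge f(x)$ on the segment from $x$ to $z(x)$.

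### 2.2 Spaces of step functions

Let $\mathcal H$ be the set of half-edges, and $\mathcal H_v$ those at $v$. A $\pm1$-valued step function has $n_e$ transitions in the interior of each edge $e$, and a sign $\eta_\alpha$ at each half-edge $\alpha$. The number $n_e$ is odd exactly when the two signs on $e$ differ. If $p_v$ half-edges at $v$ are positive, we set

$$j_v=\min(p_v,d_v-p_v),\qquad T=\sum_e n_e+\sum_v j_v.$$

We call $T$ the *energy* and $\sum_v j_v$ the *defect*. Equivalently, $T$ is the least total number of transitions over all ways of assigning signs to the vertices themselves. If $o=0$, both sums are congruent to $\sum_v p_v$ modulo two, so $T$ is even.

The functions with given $(\eta,n)$ form a product of open simplices, parametrized by the positions of the transitions. This is a cell of dimension $\sum_e n_e$, so

$$\text{energy}=\text{dimension}+\text{defect}.$$

On the boundary of a cell, transitions collide or run into vertices, and neither event increases $T$. Thus $X(k)$ is a finite CW complex of dimension at most $k$. In particular, it is a retract of a neighborhood in $L^2(G)$.

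A single edge has two cells $(\epsilon,n)$ in each dimension $n$, where $\epsilon$ is the sign at the tail. Collisions lower the dimension by two, so

$$\partial(\epsilon,n)=(-\epsilon,n-1)+(-1)^n(\epsilon,n-1).\tag{4}$$

This is the usual chain complex of $S^\infty$. The chain complex of $X=\bigcup_kX(k)$ is the tensor product of one copy for each edge, and so has the homology of a point.

### 2.3 Topological preliminaries

Let $(C,\delta)$ be the cellular cochain complex of $X$, with the cells as basis. Let $F^k$ be spanned by the cells of energy at least $k$, so that $C/F^{k+1}$ computes $H^*(X(k))$. The associated spectral sequence is

$$Z_r^k=\{x\in F^k:\delta x\in F^{k+r}\},\qquad E_r^k=Z_r^k\big/\left(Z_{r-1}^{k+1}+\delta Z_{r-1}^{k-r+1}\right).$$

Each page is graded by energy and dimension, and hence by defect.

We use the standard dictionary between this spectral sequence and the barcode [4, 5]. A bar $[k,l)$ in degree $i$ has a birth generator of energy $k$ and dimension $i$. If it is finite, it also has a death generator of energy $l$ and dimension $i+1$. The generators of the bars of length at least $r$ form a basis of $E_r$, and the differential on $E_r$ pairs those of the bars of length exactly $r$. Here the only infinite bar is $[0,\infty)$, in degree zero.

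Brackets will denote graded commutators.

**Lemma 2.1.** *Let $u$ be a cochain map that raises both energy and dimension by an even number $s$. Suppose that $u=[\delta,\Theta]$, where $\Theta$ raises dimension by $s-1$ and each of its terms changes the defect by at least $2-r$. Then $u$ is zero on $E_r$.*

*Proof.* We have $\Theta F^k\subset F^{k+s-r+1}$. Let $x\in Z_r^k$. Then $\Theta\delta x\in F^{k+s+1}$, and its coboundary $u\delta x$ lies in $F^{k+s+r}$, so $\Theta\delta x\in Z_{r-1}^{k+s+1}$. Also $\delta\Theta x=ux-\Theta\delta x\in F^{k+s}$, so $\Theta x\in Z_{r-1}^{k+s-r+1}$. Therefore $ux=\Theta\delta x+\delta\Theta x$ vanishes in $E_r^{k+s}$. □

## 3 The Ising landscape

### 3.1 The low temperature limit

*Proof of Theorem A.* Put $k=\lfloor a\rfloor$, $k'=\lfloor a'\rfloor$ and $w=-\log(f)/2\beta$. Since $1\le Z\le N$, we have

$$\left|w(x)-\min_\sigma\left(T(\sigma)+\|x-\sigma\|^2/\tau\right)\right|\le\frac{\log N}{2\beta},\tag{5}$$

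where the minimum is over the states on $G_m$.

Every element of $X(k'+1)$ is within $O(m^{-1/2})$ of a state with no greater energy. To find one, give each vertex of $G$ a majority sign and each subdivision point a one-sided limit. Consequently, if

$$\phi(x)=\inf_{\sigma\in X}\left(T(\sigma)+\|x-\sigma\|^2/\tau\right),$$

then on $\{\phi\le k'+1\}$ the difference $w-\phi$ is as small as we like, uniformly, for large $m$ and $\beta$. In particular, $X(k)\subset L(a)$ and $X(k')\subset L(a')$.

By (5), the set $L(a')$ lies within $\sqrt{\tau(k'+1)}$ of $X(k')$. For small $\tau$ it therefore retracts to $X(k')$, and $H_*(X(k'))\to H_*(L(a'))$ is injective. It now suffices to deform $L(a)$ into $X(k)$ inside $L(a')$. The images of $H_*(L(a))$ and $H_*(X(k))$ in $H_*(L(a'))$ will then agree.

For a step function $z:G\to[-1,1]$, let $\sigma_\theta=\operatorname{sgn}(z-\theta)$, with $\theta$ uniform in $[-1,1]$. The mean of $\sigma_\theta$ is $z$. Define

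$$A(z)=\mathbb E\,T(\sigma_\theta),\qquad V(z)=\mathbb E\|z-\sigma_\theta\|^2=\int_G(1-z^2),\qquad \Phi=A+V/\tau.$$

Then $\phi\le\Phi$. Fix $\lambda>1$ with $\lambda^3a<\min(a',k+1)$. For large $m$ and $\beta$ we have $\{\Phi\le\lambda^3a\}\subset L(a')$. The deformation has four stages.

First, move $x\in L(a)$ linearly to the point $z=z(x)$ of (3). This stays in $L(a)$. Since $P_x$ has entropy at most $\log N$, the $P_x$-average of $T(\sigma)+\|x-\sigma\|^2/\tau$ is at most $w(x)+\log N/2\beta$. The average of $\|x-\sigma\|^2$ is at least $V(z)$. The average of $T$ is at least $\frac12\sum|z_i-z_{i'}|=A(z)$, where the sum is over the edges of $G_m$. So $\Phi(z)\le\lambda a$ for large $\beta$.

Second, multiply $z$ by $t\in[1,\lambda]$ and truncate to $[-1,1]$. This multiplies $A$ by at most $\lambda$ and does not increase $V$. The result $z'$ has $\Phi(z')\le\lambda^2a$.

Third, let

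$$\chi=\min\left(1,\frac{1-z^2}{1-\lambda^{-2}}\right),$$

which equals one wherever $|z'|<1$. For small $\tau$ we have $\int\chi\le\lambda a\tau/(1-\lambda^{-2})\le1-1/\lambda$. For $0\le t\le1-\kappa$, transport $z'$ by the homeomorphism of each edge whose derivative is proportional to $1-t\chi$. This derivative is at most $\lambda(1-t\chi)$. Thus $A$ is unchanged, and $V$ is multiplied by at most $\lambda(1-t)$. We stay in $\{\Phi\le\lambda^3a\}$, and end at a function $z''$ with $V(z'')\le\kappa\lambda^3a\tau$. The values and break points depend continuously on $x$ and $t$.

Finally, since $A(z'')\le\lambda^3a$, Markov's inequality shows that the functions $\sigma_\theta$ associated to $z''$ lie in $X(k)$ with probability at least $1-\lambda^3a/(k+1)>0$. Hence $z''$ is within $O(\sqrt\kappa)$ of $X(k)$, uniformly in $x$. The compact set $X(k)$ lies in the open set $\{w<a'\}$. For small $\kappa$, the straight line homotopy to a neighborhood retraction onto $X(k)$ therefore stays in $L(a')$. □

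**Remark 3.1.** In [7] the states are first smoothed by diffusion. Suppose they are replaced by $B\sigma$, for an injective bounded operator $B$ such as the heat operator of $G$. Then Theorem A holds with two bandwidths, in the manner of [14]: define $L(a')$ using $\tau$, and $L(a)$ using a sufficiently smaller $\tau_0$, chosen before $m$. Indeed, $B$ embeds each compact set $X(k)$, so the injectivity argument is unchanged. The set $L(a)$ lies within $\sqrt{\tau_0(k+1)}$ of $BX(k)$, while $L(a')$ contains the neighborhood of $BX(k)$ of radius $\frac12\sqrt{\tau(a'-k)}$. So the final stage of the deformation is the only one needed.

### 3.2 An associated module

Let $u_e$ act on $C$ by increasing $n_e$ by two. Then $C$ is a free module over $P=\mathbb F[u_e:e\in\mathcal E]$, with one generator for each $\eta\in\{\pm1\}^{\mathcal H}$.

By (4), the coboundary on a single edge is the sum of the operators

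$$(\epsilon,n)\mapsto(-\epsilon,n+1),\qquad(\epsilon,n)\mapsto(-1)^{n+1}(\epsilon,n+1).$$

They emit a transition from the tail and from the head, respectively. They anticommute, and their squares are $u_e$ and $-u_e$. Extending them to the tensor product with the usual signs gives $P$-linear operators $\gamma_\alpha$ with

$$\delta=\sum_{\alpha\in\mathcal H}\gamma_\alpha,\qquad \gamma_\alpha\gamma_{\alpha'}=-\gamma_{\alpha'}\gamma_\alpha\quad(\alpha\ne\alpha'),\qquad\gamma_\alpha^2=q_\alpha.\tag{6}$$

Here $q_\alpha=u_e$ at the tail of $e$, and $q_\alpha=-u_e$ at its head. The operator $\gamma_\alpha$ reverses $\eta_\alpha$ and no other sign. Put

$$\delta_v=\sum_{\alpha\in\mathcal H_v}\gamma_\alpha,\qquad q_v=\sum_{\alpha\in\mathcal H_v}q_\alpha,$$

so that $\delta_v^2=q_v$. The linear form $q_v$ is the divergence at $v$ of the flow $(u_e)$.

Let $\delta_v^\downarrow$ and $\delta_v^\uparrow$ be the parts of $\delta_v$ that lower and raise the defect. The first preserves energy, so $E_1$ is the cohomology of $\delta^\downarrow=\sum_v\delta_v^\downarrow$. Each page $E_r$ is a finitely generated $P$-module, its differential is $P$-linear, and $P$ preserves the defect.

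### 3.3 Lengths of bars

**Lemma 3.1.** *We have:*

1. *$u_eE_3=0$ for every edge $e$;*
2. *$u_e^2E_2=0$ if $e$ meets a vertex of odd degree;*
3. *$q_vE_1=0$ if $v$ has even degree.*

*Proof.* In each case we supply a homotopy for Lemma 2.1. Write $\gamma_\alpha=\gamma_\alpha^++\gamma_\alpha^-$, according to the new value of $\eta_\alpha$. Both parts anticommute with $\gamma_{\alpha'}$ for $\alpha'\ne\alpha$, and (6) gives

$$[\delta,\gamma_\alpha^+]=[\delta,\gamma_\alpha^-]=q_\alpha.$$

Since $\gamma_\alpha^+$ lowers the defect by at most one, this proves item 1.

For item 2, let $\alpha\in\mathcal H_v$ with $d_v=2c_v+1$. Let $\Pi$ be the projection onto the cells with $p_v\le c_v$, and set

$$\Theta=q_\alpha\gamma_\alpha^-+[\delta,\gamma_\alpha^-\gamma_\alpha^+\Pi]=q_\alpha\gamma_\alpha^+\Pi+q_\alpha\gamma_\alpha^-(1-\Pi)+\gamma_\alpha^-\gamma_\alpha^+[\delta,\Pi].$$

The first expression gives $[\delta,\Theta]=q_\alpha^2=u_e^2$. In the second, the first two terms reverse a majority sign at $v$, which cannot lower $j_v$. In the third, $\gamma_\alpha^-\gamma_\alpha^+$ changes no signs, and $[\delta,\Pi]$ only passes between $p_v=c_v$ and $p_v=c_v+1$, which have equal defect. So $\Theta$ does not lower the defect.

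For item 3, if $d_v$ is even then $\delta_v=\delta_v^\downarrow+\delta_v^\uparrow$. Sorting $\delta_v^2=q_v$ by change of defect gives $(\delta_v^\uparrow)^2=0$ and $[\delta_v^\downarrow,\delta_v^\uparrow]=q_v$. Also $\delta_v^\uparrow$ anticommutes with $\delta_{v'}$ for $v'\ne v$. Thus $[\delta,\delta_v^\uparrow]=q_v$, and $\delta_v^\uparrow$ raises the defect by one. □

*Proof of Theorem B, item 1.* The module $E_3$ is finitely generated and killed by every variable, so it has finite dimension. Thus only finitely many bars have length at least three.

By Lemma 3.1, the module $E_2$ is supported on the flows that vanish on edges meeting odd vertices and have zero divergence at even ones. These form a linear space of dimension $g_0$. So the Hilbert function of $E_2$ is $O(k^{g_0-1})$, and is eventually zero if $g_0=0$. □

The exceptional bars are governed by the barrier between the two ground states.

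**Proposition 3.1.** *Let $\ell$ be least such that the constant functions $\pm1$ are connected in $X(\ell)$. Then the longest finite bar has length $\ell$.*

*Proof.* Since $X(0)=\{\pm1\}$, there is a bar $[0,\ell)$. Let $\sigma_t$ be a path from $-1$ to $1$ in $X(\ell)$. After assigning optimal signs to the vertices, every transition of $\max(\sigma,\sigma_t)$ is a transition of $\sigma$ or of $\sigma_t$. So $\max(\sigma,\sigma_t)$ contracts $X(k)$ inside $X(k+\ell)$. □

### 3.4 Betti numbers

Let $\mu_j(k)$ be the dimension of the part of $E_1$ with energy $k$ and defect $j$.

**Lemma 3.2.** *We have $\mu_j=0$ for $j>c$ if $o>0$, and for $j>c+1$ if $o=0$.*

*Proof.* Call the odd vertices roots, or choose a single root if $o=0$. Take a spanning forest with one root in each component, and let $\omega_v$ be the depth of $v$. For a nonroot $v$, let $e(v)$ be the edge to its parent, and $\alpha(v)$ the half of that edge at $v$. Give $e(v)$ the weight $\omega_{e(v)}=\omega_v$, and give every other edge the weight $|\mathcal V|$.

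Filter $(C,\delta^\downarrow)$ by $\sum_e\omega_en_e+\sum_v\omega_vj_v$. This filtration is finite in each energy. The term of $\delta_v^\downarrow$ belonging to a half-edge of $e$ changes this weight by $\omega_e-\omega_v\ge0$, with equality exactly for the half-edges $\alpha(v)$. So only those terms survive in the associated graded complex.

Fix the signs of all other half-edges, and the numbers $n_e$ outside the forest. The corresponding summand is a tensor product over the nonroots $v$. The factor at $v$ has a basis indexed by $n=n_{e(v)}\ge0$, whose parity determines $\eta_{\alpha(v)}$.

The other $d_v-1$ signs at $v$ have a strict majority. The differential sends $n$ to $n+1$, up to sign, if $\eta_{\alpha(v)}$ disagrees with that majority, and to zero otherwise. Its cohomology is therefore either zero or spanned by a cell in which $\eta_{\alpha(v)}$ agrees, so that $j_v\le c_v$. At an odd root we always have $j_v\le c_v$, and at an even root $j_v\le c_v+1$. □

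*Proof of Theorem B, item 2.* We have $\dim X(k)\le k$. A finite bar of degree $i$ containing $k$ dies at some $l\ge k+1$, and its death generator has defect $l-i-1$. If $o>0$, Lemma 3.2 gives $i\ge k-c$. If $o=0$ and $k$ is even, then $l\ge k+2$, and the same bound follows. □

**Lemma 3.3.** *Let $\rho=2^o\prod_v\binom{2c_v}{c_v}$. If $j=c$, or if $o=0$ and $j=c+1$, then*

$$\mu_j(k)+\mu_j(k+1)=\rho\,\frac{(k/2)^{D-1}}{(D-1)!}+O(k^{D-2}).$$

*For all other $j$ we have $\mu_j(k)=O(k^{D-2})$.*

*Proof.* Let $J\subset P$ be generated by the $q_v$ with $d_v$ even. The only linear relation among all the $q_v$ is that they sum to zero, so $P/J$ is a polynomial ring in $D$ variables of energy two. By Lemma 3.1, $E_1$ is a module over this ring. It suffices to find its rank in each defect.

No $u_e$ lies in $J$. Indeed, merging the odd vertices gives a graph with even degrees, in which $e$ lies on a cycle. That cycle is a zero of $J$ with $u_e\ne0$. We may therefore compute the rank after passing to $R=\mathbb F[u_e^{\pm1}]$.

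Over $R$, a basis of $C$ is obtained by applying the ordered products of distinct $\gamma_\alpha$ to the constant cell $-1$. By (6), this identifies $C\otimes_PR$ with the graded tensor product of the exterior algebras $\Lambda=\Lambda(R^{\mathcal H_v})$. The exterior degree is $p_v$, and $\delta_v=\xi\wedge{}+\iota_q$. Here $\xi$ is the sum of the basis vectors, and $\iota_q$ is contraction with the covector $q=(q_\alpha)$, so that $q(\xi)=q_v$. Both $\xi\wedge$ and $\iota_q$ are split exact, since $\xi$ and $q$ have unit entries.

The operator $\delta_v^\downarrow$ consists of $\iota_q$ in degrees at most $d_v/2$, and $\xi\wedge$ in degrees at least $d_v/2$. We simplify each factor up to chain homotopy.

If $d_v=2r+1$, the factor is the sum of the truncated exact complexes

$$\Lambda^r\to\cdots\to\Lambda^0,\qquad\Lambda^{r+1}\to\cdots\to\Lambda^{2r+1}.$$

It is equivalent to a free module of rank $2\binom{2r}{r}$ in defect $r=c_v$.

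If $d_v=2r$, the subcomplex

$$\iota_q:\ \xi\wedge\Lambda^{r-1}\longrightarrow\Lambda^{r-1}(\ker q)$$

has acyclic quotient. Choose a decomposition $R^{\mathcal H_v}=R\xi\oplus R\zeta\oplus U$ with $q(\zeta)=1$, $q(U)=0$ and $U$ free. For $x\in\Lambda^{r-1}U$ and $y\in\Lambda^{r-2}U$, the map is

$$\xi\wedge x\mapsto q_vx,\qquad\xi\wedge\zeta\wedge y\mapsto(q_v\zeta-\xi)\wedge y.$$

Since $\ker q=R(q_v\zeta-\xi)\oplus U$, the second part cancels. What remains is $\binom{2c_v}{c_v}$ copies of the complex $q_v:R\to R$, in defects $c_v+1$ and $c_v$.

The tensor product is thus equivalent to $\rho$ copies of the Koszul complex of the generators of $J$, ending in defect $c$. If $o>0$, these generators are linearly independent, and the homology is $(R/JR)^\rho$ in defect $c$. If $o=0$, their single relation contributes a second copy in defect $c+1$. □

To compare even and odd values of $k$, we use the Euler characteristic.

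**Lemma 3.4.** *There is a polynomial $Q$ with $\chi(X(k))-1=(-1)^kQ(k)+O(k^{g-1})$.*

*Proof.* On an edge with end signs $\eta,\eta'$, the sum of $(-t)^n$ over the allowed $n$ is $\frac12\left(\frac1{1+t}+\frac{\eta\eta'}{1-t}\right)$. Multiplying over the edges and expanding gives

$$(1-t)\sum_k\chi(X(k))t^k=2^{-|\mathcal E|}\sum_{S\subset\mathcal E}\frac{\prod_vW_{v,S}(t)}{(1-t)^{|S|}(1+t)^{|\mathcal E|-|S|}}.\tag{7}$$

Here $W_{v,S}$ is the sum, over the signs at $v$, of $t^{j_v}$ times the product of those signs that lie on edges of $S$.

The term $S=\emptyset$ equals one at $t=1$. If $S$ meets $v$, then $W_{v,S}(1)=0$. A nonempty $S$ therefore contributes a pole at $t=1$ of order at most its number of edges minus its number of vertices, which is at most $g-1$. So the rational function $\sum_k(\chi(X(k))-1)t^k$ has a pole of order at most $g$ at $t=1$, and its only other pole is at $t=-1$. □

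*Proof of Theorem B, item 3.* By item 1, for large $k$ the number $b_{k-j}(k)$ counts the bars $[k,k+1)$, $[k,k+2)$ and $[k-1,k+1)$ of degree $k-j$. These counts are Hilbert functions of the images of the differentials on $E_1$ and $E_2$, in fixed defects. The variables have energy two, so the counts are eventually polynomial on each parity class.

Write $B_j(k)=b_{k-j}(k)$, and suppose first that $o>0$. Then $g_0\le g\le D-1$, so bars of length at least two contribute $O(k^{D-2})$. The two generators of a bar of length one have equal defect, which gives

$$\mu_j(k)=B_j(k)+B_j(k-1)+O(k^{D-2}).$$

By Lemma 3.3, we have $B_j=O(k^{D-2})$ for $j\ne c$, and

$$B_c(k-1)+2B_c(k)+B_c(k+1)=\rho\,\frac{(k/2)^{D-1}}{(D-1)!}+O(k^{D-2}).$$

Lemma 3.4 gives $B_c(k)=(-1)^cQ(k)+O(k^{D-2})$, with the same polynomial for both parities. The constant in front of $(k/2)^{D-1}/(D-1)!$ is therefore $\rho/4$, as in (2).

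If $o=0$, all but finitely many bars have length two. So $\mu_j(k)=B_j(k)+B_{j-1}(k-2)$ for large even $k$, while $\mu_j(k+1)=0$. Lemma 3.3 gives $B_j=O(k^{D-2})$ for $j<c$, and then gives (2) with the constant $\rho$. □

## 4 Examples

### 4.1 Graphs with odd degrees

When all degrees are odd, the first page has a combinatorial description. For $\bar n\in\mathbb Z_{\ge0}^{\mathcal E}$, let $\Delta(\bar n)$ be the simplicial complex of sets of half-edges with at most $c_v$ elements at each vertex $v$, and at most $\bar n_e$ elements on each edge $e$. It is a bounded degree complex in the sense of [13], and depends only on the numbers $\min(\bar n_e,2)$.

**Proposition 4.1.** *If all degrees are odd, then*

$$\mu_j(k)=2\sum_{\bar n}\dim\tilde H_{j-1}(\Delta(\bar n)),\tag{8}$$

*summed over the $\bar n$ with total $k$ whose odd entries form a cut, possibly empty. For large $k$, this equals $b_{k-j}(k)+b_{k-1-j}(k-1)$.*

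*Proof.* Given a cell, let $\epsilon_v$ be the majority sign at $v$, and let $M$ be the set of minority half-edges. Let $\bar n_e$ be $n_e$ plus the number of elements of $M$ on $e$. The energy is $\sum\bar n_e$, the defect is $|M|$, and the odd entries of $\bar n$ form the cut of $\epsilon$. Each cut comes from two choices of $\epsilon$, and the cells with given $(\epsilon,\bar n)$ correspond to the faces $M\in\Delta(\bar n)$.

The operator $\delta^\downarrow$ preserves $(\epsilon,\bar n)$ and removes one element of $M$. Orient the cell $M=\{\alpha_1<\cdots<\alpha_j\}$ so that $\gamma_{\alpha_j}\cdots\gamma_{\alpha_1}$ sends it to the cell $\emptyset$. By (6), $\delta^\downarrow$ is then the simplicial boundary. The last statement follows from item 1 of Theorem B, since $g_0=0$. □

**Example 4.1.** Let $G$ be a star with $2r+1\ge3$ flares. If $\bar n$ has $s\ge1$ nonzero entries, then $\Delta(\bar n)$ consists of the subsets of size at most $r$ of an $s$-element set. Its reduced homology has dimension $\binom{s-1}{r}$ and lies in degree $r-1$. So apart from the two ground states, all generators of $E_1$ have defect $r$.

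The length of a bar is one more than the increase in defect from its birth to its death. Hence there is one bar $[0,r+1)$, and every other finite bar is of the form $[k,k+1)$, in degree $k-r$.

For the three flares of [7], equation (8) gives

$$\mu_1(k)=2\left(3(k-1)+2\binom{k-1}2\right)=2(k^2-1),\qquad k\ge1.$$

One of the six generators at $k=2$ ends the bar $[0,2)$, and the other five begin loops. By induction, there are $k^2+k-1$ bars $[k,k+1)$ for every $k\ge2$.

### 4.2 Cubic graphs

*Proof of Theorem C.* Call an edge heavy if $\bar n_e\ge2$, and let $W$ be the set of endpoints of heavy edges. We claim that $\tilde H_{j-1}(\Delta(\bar n))=0$ for $j<|W|$.

Choose a half-edge $\alpha(v)$ of a heavy edge at each $v\in W$, and filter the faces by their number of unchosen elements. For a fixed set $M'$ of unchosen elements, the graded piece is the augmented chain complex of the full simplex on those $\alpha(v)$ for which $M'$ misses $\mathcal H_v$. It is acyclic unless $M'$ meets $\mathcal H_v$ for every $v\in W$, which proves the claim.

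A nonzero term of (8) thus has at most $I_j$ heavy edges. There are $O(k^{I_j-1})$ such terms, each bounded, so $\nu_j\le I_j$. Since $G$ is connected, $I_j-j$ is nondecreasing for $j\ge1$. Therefore $\nu_i-i\le I_j-j$ whenever $1\le i\le j$.

For equality, take the least $i\ge1$ with $I_i-i=I_j-j$. If $i=1$, then $\nu_1=I_1=0$. Otherwise, let $W$ be a set of $i$ vertices spanning $I_i$ edges. By minimality of $i$, each of its vertices meets at least two of those edges.

Let $\bar n$ be positive and even on those edges, and zero elsewhere. Then $\Delta(\bar n)$ is a join of $i$ discrete sets with at least two points each, so $\tilde H_{i-1}(\Delta(\bar n))\ne0$. For large even $k$, the number of such $\bar n$ is of order $k^{I_i-1}$. Hence $\nu_i=I_i$.

Finally, the girth is the least $j$ with $I_j\ge j$, and the least number of edges leaving a set of $j$ vertices is $3j-2I_j$. □

**Remark 4.1.** For a cubic graph, the right side of (7) becomes

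$$\frac{2^{|\mathcal V|-|\mathcal E|}(1+3t)^{|\mathcal V|}}{(1+t)^{|\mathcal E|}}\sum_S\left(\frac{1+t}{1+3t}\right)^{|S|},$$

summed over the edge sets with even degree at every vertex. This sum is the high temperature expansion of the Ising partition function of the unsubdivided graph, so the barcode determines that function as well.

### 4.3 Bisecting measures

The Hobby–Rice theorem says that $s$ densities on an interval can be bisected simultaneously with $s$ cuts. The vanishing range gives the exact analog for a graph.

**Corollary 4.1.** *Let $s\ge1$, and let $k=s+c$, rounded up to an even number if $o=0$. For any $\varphi_1,\dots,\varphi_s\in L^1(G)$, some $\sigma\in X(k)$ satisfies $\int\sigma\varphi_i=0$ for all $i$. This value of $k$ is optimal whenever $s$ is at least the number of vertices of degree three or more.*

*Proof.* If no such $\sigma$ existed, normalizing the vector of integrals would give an odd map $X(k)\to S^{s-1}$. By the homological Borsuk–Ulam theorem [15], such a map forces $\tilde H_i(X(k);\mathbb F_2)\ne0$ for some $i\le s-1$. This contradicts item 2 of Theorem B.

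For optimality, take the indicator of a small star with equal legs around each vertex of degree at least three. Take the remaining $\varphi_i$ to be indicators of intervals, with all supports disjoint. In a bisected star, at least $\lceil d_v/2\rceil=c_v+1$ legs are not constantly equal to the sign assigned to the center, and each costs a transition. Each interval costs one more, for a total of $s+c$. When $o=0$, the energy must also be even. □

## 5 Conclusions and future directions

We identified the low temperature limit of the Ising density landscape on any graph, and described its barcode at high energy. Three questions remain open.

- The proof that only finitely many bars are long uses finite generation, and gives no explicit threshold. Are all bars of length greater than two born at energy $O(|\mathcal E|)$?
- For smoothed states we proved the limit only with two bandwidths. We do not know whether a single bandwidth suffices, as it does in Theorem A.
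- Theorem A uses the exact Boltzmann weights and very low temperatures. It would be useful to know what temperature and sample size let the complex of [7] recover, for instance, the eleven two-dimensional classes of the flares at energy three.
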